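# Multiclass Boosting, Error-Correcting Codes, and Counting Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the training error bound of Guruswami and Sahai [4] for ADABOOST.ECC, an algorithm that learns many classes from binary weak hypotheses. Their proof builds an auxiliary binary problem and invokes the analysis of binary ADABOOST. The shortest alternative known to us passes through an exponential loss summed over all wrong labels.

We prove the full bound with one inequality and one identity, each read directly from the update rule. The proof needs no reduction, loss function or outside theorem, and it introduces no quantity beyond the number of mistakes. It is a pruning of the classical weight argument for boosting, not a new method.

## 1 Introduction

A learner that handles only two classes can be applied to $k$ classes by splitting the labels into two groups in many different ways and combining the answers. Dietterich and Bakiri [2] took these splits from an error-correcting code. Schapire's ADABOOST.OC [7] chooses a fresh split in every round of boosting. Guruswami and Sahai [4] changed the way the rounds are weighted and obtained ADABOOST.ECC. Their main theorem bounds its training error by $k-1$ times a product with one factor per round. Each factor depends only on the quality of that round's split and of its binary hypothesis.

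Their proof treats example–label pairs as the instances of a new binary problem and recognizes the algorithm as binary ADABOOST running on that problem. It then applies a theorem of Schapire and Singer [9] and converts errors on pairs back into errors on examples. Later, Sun, Todorovic, Li and Wu [10] showed that ADABOOST.ECC performs stage-wise gradient descent on an exponential loss (see also [5, 6]). With this loss in hand, one can skip the reduction and repeat the calculation of [9] directly.

Here we drop the loss as well. Each mistake leaves a heavy pair in the algorithm's last distribution, and a distribution has room for only a few heavy pairs. To evaluate the factor contributed by a round, we add up only the weight that the round changes.

The counting idea is old. For two classes, it underlies the original analysis of Freund and Schapire [3], and it is offered as the intuition for the loss calculation in lecture slides adapted from Schapire's [1]. The pair that we attach to a mistake is the one used in [4], following [3]. Our contribution is only to arrange these ingredients so that nothing else is needed. Relative to [4], this removes most of the proof and the theorem it relies on. Relative to the loss argument, the saving is small, and Section 3.2 says exactly what it is.

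ORGANIZATION. Section 2 specifies the algorithm. Section 3.1 recalls the loss argument for comparison, and Section 3.2 proves the main theorem. Section 3.3 derives the explicit rates and the comparison with ADABOOST.OC.

## 2 Basics of ADABOOST.ECC

The training set is $(x_1,y_1),\ldots,(x_m,y_m)\in X\times Y$, where $|Y|=k\ge 2$.

**Definition 1** *A* coloring *is a map $\mu:Y\to\{-1,+1\}$. The* training error *of $H:X\to Y$ is the fraction of indices $i$ with $H(x_i)\ne y_i$.*

The algorithm, shown in Figure 1, maintains a distribution $\tilde D_t$ on pairs $(i,l)$ consisting of an example and a label.

---

Set $\tilde D_1(i,l)=\dfrac{1}{m(k-1)}$ for $l\ne y_i$, and $\tilde D_1(i,y_i)=0$.

In round $t=1,\ldots,T$:

1. Choose a coloring $\mu_t$.
2. Define a number $U_t\in[0,1]$ and a distribution $D_t$ on the examples by
$$U_tD_t(i)=\sum_{l:\ \mu_t(l)\ne\mu_t(y_i)}\tilde D_t(i,l).$$
3. Train $h_t:X\to\{-1,+1\}$ on the labels $\mu_t(y_i)$ under $D_t$.
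4. Choose reals $\alpha_t,\beta_t$. Put $g_t(x)=\alpha_t$ where $h_t(x)=+1$, and $g_t(x)=-\beta_t$ elsewhere.
5. With $\tilde Z_t$ chosen to make the total weight $1$, set
$$\tilde D_{t+1}(i,l)=\frac{\tilde D_t(i,l)}{\tilde Z_t}\,\exp\left\{\frac{g_t(x_i)\mu_t(l)-g_t(x_i)\mu_t(y_i)}{2}\right\}.$$

Let $H_f(x)$ be a label $l$ whose *vote* $\sum_{t=1}^T g_t(x)\mu_t(l)$ is largest.

---

Figure 1: The algorithm ADABOOST.ECC of [4]

If $U_t=0$, any distribution may serve as $D_t$. Ties in the final vote may be broken in any way.

## 3 Bounding the Training Error

### 3.1 Overview of the loss argument

This subsection is for comparison only and is not used later. The binary analysis of [9] is given in compact form in [8, Equation 2]. To carry it over to Figure 1, one defines the margins and the loss

$$\rho(i,l)=\frac12\sum_{t}g_t(x_i)\big(\mu_t(y_i)-\mu_t(l)\big),\qquad L=\sum_i\sum_{l\ne y_i}e^{-\rho(i,l)}.$$

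Up to the scaling of the votes, $L$ is the loss studied in [5, 10]. The argument then has four steps:

1. Bound the indicator of a mistake on $x_i$ by the inner sum in $L$.
2. Solve the recurrence to express $\tilde D_{T+1}(i,l)$ in terms of $\rho(i,l)$, for every pair.
3. Sum these expressions to evaluate $L$.
4. Compute $\tilde Z_t$ as in [4], by splitting the pairs into two groups and summing over each.

### 3.2 Our proof

The following is Theorem 1 of [4]. It places no condition on the colorings, the weak hypotheses, or the signs of $\alpha_t$ and $\beta_t$.

**Theorem 1** *Let $Z_t=\sum_{i=1}^m D_t(i)\,e^{-g_t(x_i)\mu_t(y_i)}$. Then $H_f$ has training error at most*

$$(k-1)\prod_{t=1}^T\tilde Z_t\;=\;(k-1)\prod_{t=1}^T\,(U_tZ_t+1-U_t).$$

**Proof:** Suppose $H_f(x_i)=l\ne y_i$. The vote for $l$ is at least the vote for $y_i$, so the $T$ exponents applied to the pair $(i,l)$ in Step 5 have a nonnegative sum. Hence

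$$\tilde D_{T+1}(i,l)\prod_{t=1}^T\tilde Z_t\;\ge\;\tilde D_1(i,l)\;=\;\frac1{m(k-1)}.\tag{1}$$

Add (1) over the $M$ misclassified examples. Since $\tilde D_{T+1}$ has total weight $1$, we get $\prod_t\tilde Z_t\ge M/(m(k-1))$, which is the bound.

For the equality, note that before normalizing, Step 5 changes only the pairs with $\mu_t(l)=-\mu_t(y_i)$. For a given $i$, these have total weight $U_tD_t(i)$, and each is multiplied by $e^{-g_t(x_i)\mu_t(y_i)}$. The change in total weight is therefore

$$\tilde Z_t-1\;=\;\sum_i U_tD_t(i)\big(e^{-g_t(x_i)\mu_t(y_i)}-1\big)\;=\;U_t(Z_t-1).\qquad\square$$

Compared with Section 3.1, the margins and the loss are never defined, so the loss need not be compared with the error or evaluated. The formula for every final weight is replaced by (1), which concerns one pair per mistake and uses only the sign of a sum. In computing $\tilde Z_t$, the unchanged pairs are never summed.

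### 3.3 Symmetric and asymmetric votes

For completeness, we derive the remaining guarantees that [4] gives for the algorithm. The choice of votes and the evaluation of $Z_t$ are standard [3, 9].

Fix a round $t$. Among the examples with $h_t(x_i)=+1$, let $a$ and $b$ be the $D_t$-weights of those on which $h_t(x_i)$ agrees and disagrees with $\mu_t(y_i)$, respectively. Define $c$ and $d$ likewise among the examples with $h_t(x_i)=-1$. The error of $h_t$ is $\varepsilon_t=b+d$, which we write as $1/2-\gamma_t$.

The *symmetric* version of the algorithm takes $\alpha_t=\beta_t=\frac12\ln\frac{1-\varepsilon_t}{\varepsilon_t}$. The *asymmetric* version takes $\alpha_t=\frac12\ln\frac ab$ and $\beta_t=\frac12\ln\frac cd$. As Figure 1 requires, the logarithms used are assumed to be finite. The symmetric case of the next statement is Theorem 2 of [4].

**Theorem 2** *In both versions, $H_f$ has training error at most*

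$$(k-1)\prod_{t=1}^T\Big(U_t\sqrt{1-4\gamma_t^2}+1-U_t\Big).$$

**Proof:** By definition,

$$Z_t=ae^{-\alpha_t}+be^{\alpha_t}+ce^{-\beta_t}+de^{\beta_t}.$$

The symmetric choice gives $Z_t=2\sqrt{(a+c)(b+d)}=\sqrt{1-4\gamma_t^2}$. The asymmetric choice gives $Z_t=2\sqrt{ab}+2\sqrt{cd}$, which is no larger by the Cauchy–Schwarz inequality. Now apply Theorem 1. □

Schapire's bound for ADABOOST.OC [7] is $(k-1)\prod_t\sqrt{1-4\gamma_t^2U_t^2}$. Lemma 5 of [4] compares the two bounds factor by factor, by expanding a difference of squares. Concavity avoids the expansion.

**Lemma 1** *If $0\le U\le1$ and $|\gamma|\le 1/2$, then $U\sqrt{1-4\gamma^2}+1-U\le\sqrt{1-4\gamma^2U^2}$.*

**Proof:** The function $\varphi(s)=\sqrt{1-s^2}$, whose graph is the upper unit semicircle, is concave on $[-1,1]$. Hence $U\varphi(2\gamma)+(1-U)\varphi(0)\le\varphi(2\gamma U)$. □

## References

[1] J. Boyd-Graber. *Boosting: Theory*. Lecture slides for CMSC 726, University of Maryland, adapted from slides of R. E. Schapire.

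[2] T. G. Dietterich and G. Bakiri. *Solving Multiclass Learning Problems via Error-Correcting Output Codes*. Journal of Artificial Intelligence Research, 2 (1995), pp. 263–286.

[3] Y. Freund and R. E. Schapire. *A Decision-Theoretic Generalization of On-line Learning and an Application to Boosting*. Journal of Computer and System Sciences, 55 (1997), pp. 119–139.

[4] V. Guruswami and A. Sahai. *Multiclass Learning, Boosting, and Error-Correcting Codes*. Proceedings of the Twelfth Annual Conference on Computational Learning Theory, (1999).

[5] Z. Hao, C. Shen, N. Barnes and B. Wang. *Totally Corrective Multiclass Boosting with Binary Weak Learners*. arXiv:1009.3702, (2010).

[6] L. Li. *Multiclass Boosting with Repartitioning*. Proceedings of the 23rd International Conference on Machine Learning, (2006).

[7] R. E. Schapire. *Using Output Codes to Boost Multiclass Learning Problems*. Proceedings of the 14th International Conference on Machine Learning, (1997), pp. 313–321.

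[8] R. E. Schapire. *Advances in Boosting*. Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence, (2002). arXiv:1301.0599.

[9] R. E. Schapire and Y. Singer. *Improved Boosting Algorithms Using Confidence-Rated Predictions*. Machine Learning, 37 (1999), pp. 297–336.

[10] Y. Sun, S. Todorovic, J. Li and D. Wu. *Unifying the Error-Correcting and Output-Code AdaBoost within the Margin Framework*. Proceedings of the 22nd International Conference on Machine Learning, (2005).
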